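# The cost of computing the quality of the Laplace approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the error of a Gaussian approximation $g$ to a posterior $f$ currently takes a number of evaluations of $f$ that grows either with the dimension or exponentially with the divergence $k$ between the two. We show that both costs can be avoided. If $f$ is log-concave and its curvature is at most $L$ times that of $g$, then $KL(g,f)$ and the log-evidence can be computed to accuracy $\varepsilon$ from $\mathrm{poly}(k,L,1/\varepsilon)$ evaluations, in every dimension. The algorithm needs no gradients, no strong log-concavity and no prior knowledge of $k$.

Without a curvature bound, the cost is a stretched exponential. Under a tail condition, and in dimensions up to $\exp(\mathrm{poly}(k))$, we reduce the $e^{k}$ draws of importance sampling to $\exp(k^{1/2+o(1)})$ evaluations. We also prove that $\exp(ck^{1/3})$ evaluations can be necessary.

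---

A Bayesian posterior is usually known through an unnormalized density $\tilde f=\exp(-\phi_f)$ on $\mathbb R^d$, whose integral $Z$ is unknown. The Laplace approximation replaces $f=\tilde f/Z$ with the Gaussian $g$ centered at the mode $\theta^\star$, with covariance $\Sigma=[\nabla^2\phi_f(\theta^\star)]^{-1}$. Its error is
$$KL(g,f)=E_g[\log (g/f)]=\log Z+E_g[\phi_f+\log g].\tag{1}$$
The last term is a plain average, so the difficulty lies in $Z$.

Dehaene (2017) asked how to assess this error from one given log-concave $\tilde f$, and Dehaene (2019) proposed the approximation $KL(g,f)\approx\frac12\mathrm{var}_g\log(f/g)$. These results, like later bounds and expansions (Kasprzak et al., 2022; Katsevich and Katsevich, 2026), require the higher derivatives of $\phi_f$ to be small. We ask what it costs to compute (1) to a prescribed accuracy, whether or not it is small.

Two answers are known. Importance sampling ignores the dimension, but typically needs about $e^{KL(f,g)}$ draws (Chatterjee and Diaconis, 2018). Annealing is polynomial, but in the dimension (Dyer et al., 1991; Lovász and Vempala, 2006; Ge et al., 2020; Kook and Vempala, 2024).

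More is known about sampling. Well-conditioned targets can be sampled with $d^{o(1)}$ gradients (OpenAI, 2026). Dimension-free guarantees also exist when one controls the Lipschitz constant of $\log(f/g)$, or the trace of a bound on its Hessian (Hairer et al., 2014; Gopi et al., 2022; Andrieu et al., 2024). These quantities are not controlled by the divergence. For a standard Gaussian $g$ and $1\le k\le d$, the log-ratio $\frac12\sqrt{k/d}\sum_i\cos((d/k)^{1/4}\theta_i)$ has bounded Hessian and divergences of order $k$, yet its mean squared gradient is of order $\sqrt{kd}$.

This article bounds the cost of integration, from above and from below, in terms of the divergence itself.

## 1 A dimension-free integration theorem

**Assumptions.** The algorithm is given a nondegenerate Gaussian $g$ with covariance $\Sigma$, which need not be the Laplace approximation. It can evaluate $\phi_f$ at points of its choice, and its cost is the number of evaluations. We separate two assumptions.

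1. The *global* assumption is that $\phi_f:\mathbb R^d\to\mathbb R$ is convex and $Z<\infty$. It is always in force.
2. The *local* assumption is that $\phi_f$ is $C^2$ and $\nabla^2\phi_f\preceq L\,\Sigma^{-1}$ everywhere, for a known $L\ge1$.

We never assume a positive lower bound on the curvature. Throughout, $C$ and $c$ denote positive universal constants.

**Strategy.** Dehaene (2017) splits $\theta$ into a direction and a radius, and treats the marginal and conditional parts separately. We split it instead into a coarse Gaussian variable and a small Gaussian perturbation. Under the local assumption, his variance formula is almost exact for the perturbation, even when that variance is large. What remains is a smoothed problem which a random walk can solve at a dimension-free rate.

Without the local assumption, we reveal $\theta$ gradually, from coarse scales to fine ones. Each choice is guided by recursive estimates made at a slightly higher temperature. Each temperature multiplies the cost by a polynomial, and log-concavity ensures that about $\sqrt k$ temperatures suffice.

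For the lower bound, we nest $k^{1/3}$ tasks at different scales. A coarse task becomes visible only after the finer ones are solved, and solving it undoes them.

**Measuring the discrepancy.** Under the local assumption, we use the symmetrized KL divergence. Without it, we use two numbers $M\ge k\ge10$ such that
$$P_f\big(\log (f/g)>k\big)\le\frac{\varepsilon}{100},\qquad P_g\big(\log (g/f)>M\big)\le e^{-10k}.\tag{2}$$
The first condition is the one under which importance sampling succeeds with $O(e^k/\varepsilon^2)$ draws. The second holds with $M=11k$ if $\int g^2/f\le e^k$, and $M$ enters the exponent of our bound only through its logarithm.

**Theorem 1.** *A polynomial, dimension-free cost.*

*Under both assumptions, let $k=1+KL(g,f)+KL(f,g)$. There is an algorithm which is given only $g$, $L$ and $\varepsilon\in(0,\frac12)$ and which, with probability at least $0.9$, returns $KL(g,f)$ and $\log Z$ to within $\varepsilon$ after at most $(kL/\varepsilon)^C$ evaluations.*

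**Theorem 2.** *A subexponential cost under log-concavity alone.*

*Assume the global assumption, $KL(g,f)<\infty$, and (2) for known $k$, $M$ and $\varepsilon\in(0,\frac12)$. With probability at least $0.9$, $Z$ can be computed to relative error $\varepsilon$ from at most*
$$\varepsilon^{-2}\exp\left(C\sqrt{k\,\log\frac{k\log 2d}{\varepsilon}}\;\log\frac{eM}{k}\right)$$
*evaluations.*

By (1), a further $O(1+\mathrm{var}_g[\log (f/g)]/\varepsilon^2)$ draws then give $KL(g,f)$ to within $O(\varepsilon)$.

**Theorem 3.** *Log-concavity alone does not give a polynomial cost.*

*For every $k\ge C$ and $d\ge\exp(Ck^{2/3})$ there is a family of densities $f$ on $\mathbb R^d$ with the following properties.*

- *Each $f$ is $\frac12$-strongly log-concave and has Laplace approximation $g=N(0,I)$.*
- *Each $f$ satisfies $KL(g,f)+KL(f,g)\le k$ and $\mathrm{var}_g\log(f/g)\le k^2$. It satisfies (2) with $M=k^2$, for every $\varepsilon$.*
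- *Any randomized algorithm which, for every $f$ in the family, estimates $KL(g,f)$ or $Z$ within a factor $2$ with probability $0.9$ needs at least $\exp(ck^{1/3})$ evaluations.*

**Computability.** The algorithms of Theorems 1 and 2 are explicit. In standardized coordinates, their other work is a comparable number of vector operations. A polynomial dependence on $k$ cannot be avoided in Theorem 1, since Ge et al. (2020) prove a $d^{1-o(1)}$ lower bound for well-conditioned targets, for which $k=O(d)$. Our exponent $C$ is very large and we have not optimized it, so Theorem 1 is a statement about complexity rather than a practical recipe.

For fixed $\varepsilon$ and $M=\mathrm{poly}(k)$, Theorem 2 uses $d^{o(1)}$ evaluations whenever $k\le(\log d)^{2-\eta}$ for some fixed $\eta>0$. The importance sampling bound requires $k=o(\log d)$ for this.

**Example: logistic regression.** With covariates $x_i$ and prior $N(0,\sigma_0^2I)$, the Hessian of $\phi_f$ is
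$$\sigma_0^{-2}I+\sum_i\frac{x_ix_i^T}{4\cosh^2(\theta\cdot x_i/2)}.$$
For the Laplace approximation, we can therefore take
$$L=\lambda_{\max}\Big(\Sigma^{1/2}\big(\sigma_0^{-2}I+\tfrac14\textstyle\sum_ix_ix_i^T\big)\Sigma^{1/2}\Big)\le\max_i\cosh^2(\theta^\star\!\cdot x_i/2).$$
Theorem 1 thus applies to every dataset. The dimension, the sample size and the prior affect its bound only through $k$ and $L$.

## 2 Conclusion

For a log-concave posterior with bounded curvature, the number of evaluations needed to measure the error of a Gaussian approximation is polynomial in the symmetrized divergence and independent of the dimension. Without a curvature bound, log-concavity still gives a large gain over importance sampling, but not a polynomial cost.

Three questions remain open. We do not know the true exponent between $1/3$ and $1/2$. Theorem 3 concerns evaluations of $\phi_f$, and we do not know whether gradients would restore a polynomial cost. Finally, a practical version of Theorem 1 needs a much smaller polynomial.

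# Appendix: proofs and detailed algorithms

Section A gives two inequalities. Sections B, C and D prove Theorems 1, 2 and 3, each with its own notation.

After an affine change of variable, $g$ is the standard Gaussian $\gamma$. Expectations, variances and $L^p$ norms of functions are taken under $\gamma$ unless stated otherwise, and $\xi$ is a standard Gaussian vector. Let $h(x)=\phi_f(x)-|x|^2/2$. Absorbing a known factor into $Z$, we have
$$Z=Ee^{-h},\qquad KL(g,f)=\log Ee^{-(h-Eh)}.$$
We call a function *semiconvex* if adding $|x|^2/2$ makes it convex. Thus $h$ is semiconvex.

We use the classical Gaussian inequalities freely, including Talagrand's inequality $W_2(\mu,\gamma)^2\le2KL(\mu,\gamma)$. We also use the Maurey–Pisier inequality. If $F$ is locally Lipschitz, $Y\sim\gamma$ is independent of $\xi$, and $Y'=Y\cos a+\xi\sin a$, then
$$\|F(Y')-F(Y)\|_p\le a\sqrt p\,\|\nabla F\|_p\qquad(p\ge1).\tag{3}$$
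It follows by integrating along the arc, on which position and velocity are independent standard Gaussians.

## A Comparing variances and divergences

The next two lemmas adapt an argument that Chen (2023) gave for convex functions.

**Lemma 4.** *The variance and the KL divergence.*

*Let $F$ be $C^2$, with $-aI\preceq\nabla^2F\preceq bI$ for some $a,b\ge0$, and $Ee^{-F}<\infty$. Then*
$$\frac{\mathrm{var}\,F}{2(1+b)}\le\log Ee^{-(F-EF)}\le\frac{\mathrm{var}\,F}{2(1-a)},$$
*where the upper bound requires $a<1$.*

**Lemma 5.** *The variance under tempering.*

*Let $F$ be semiconvex and integrable, let $0<\beta<1$, and let $\mu_\beta\propto e^{-\beta F}\gamma$. Then*
$$\mathrm{var}_{\mu_\beta}F\le\frac{2KL(\mu_\beta,\gamma)}{\beta^2(1-\beta)}.$$

*Proof of both lemmas.* Let $W$ be a Brownian motion. If $F$ and $e^{-F}$ are integrable, then (Boué and Dupuis, 1998; Hariya and Watanabe, 2022)
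$$-\log Ee^{-F}=\inf_u E\Big[F(W_1+U)+\tfrac12\int_0^1|u_t|^2dt\Big],\qquad U=\int_0^1u_t\,dt,\tag{4}$$
where $u$ ranges over adapted square-integrable processes. Note that $|U|^2\le\int|u_t|^2dt$.

For Lemma 4, let $p_t=E[\nabla F(W_1)\mid W_t]$. Itô's formula gives $\mathrm{var}\,F=E\int|p_t|^2dt$, and adaptedness gives $E[\nabla F(W_1)\cdot U]=E\int p_t\cdot u_t\,dt$. By Taylor's formula, the objective in (4) minus $EF$ lies between
$$E\int\big(p\cdot u+\tfrac{1-a}2|u|^2\big)dt\quad\text{and}\quad E\int\big(p\cdot u+\tfrac{1+b}2|u|^2\big)dt.$$
Minimizing over $u$ gives both bounds.

For Lemma 5, let $\Lambda(\beta)=\log Ee^{-\beta F}$, which is finite and smooth on $(0,1)$, and let $s=\beta/(1-\beta)$. By (4),
$$-\frac{\Lambda(\beta)}\beta=\inf_u\Big\{E\Big[F(W_1+U)+\tfrac12\int|u|^2\Big]+\frac1{2s}E\int|u|^2\Big\}.$$
The first term is convex in $u$, because $F$ is semiconvex and $\int|u|^2-|U|^2$ is a nonnegative quadratic form. The second is jointly convex in $(u,s)$. Hence $-\Lambda/\beta$ is convex in $s$.

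Its derivative in $s$ is $-D/s^2$, where $D=\beta\Lambda'-\Lambda=KL(\mu_\beta,\gamma)$. So $D/s^2$ is nonincreasing, which means $D'\le 2D/(\beta(1-\beta))$. Finally, $D'=\beta\,\mathrm{var}_{\mu_\beta}F$. ∎

If $\|\nabla^2F\|\le L$, Lemma 4 applied to $-tF$ gives
$$\log Ee^{t(F-EF)}\le t^2\,\mathrm{var}\,F\quad\text{for }|t|\le\frac1{2L},\qquad E(F-EF)^4\le C(\mathrm{var}\,F+L^2)^2.\tag{5}$$
The second bound follows from the first with $|t|=1/(2L+\sqrt{\mathrm{var}\,F})$.

## B Computing the divergence under bounded curvature

In Sections B.1 and B.2, $A$ is a sufficiently large integer and $h$ is any $C^2$ function such that
$$\mathrm{var}\,h\le A,\qquad-(1-1/A)I\preceq\nabla^2h\preceq AI.\tag{6}$$
Our estimator will be invariant under adding a constant to $h$, so we assume $Eh=0$ in its analysis. Sections B.3 and B.4 reduce Theorem 1 to this case.

### B.1 A change of variable

Let $\tau=A^{-8}$ and write $X=\sqrt{1-\tau}\,Y+\sqrt\tau\,\xi$, with $Y$ and $\xi$ independent standard Gaussians. Define
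$$m(y)=E[h(X)\mid Y=y],\qquad v(y)=\mathrm{var}[h(X)\mid Y=y],\qquad\pi_\beta\propto e^{-\beta m}\gamma.$$
Then $Em=0$, the function $m$ also satisfies (6), and $Ev\le A$.

**Lemma 6.** *Regularity of $m$ and $v$.*

1. *The function $\sqrt v$ is $A^{-3}$-Lipschitz, and $\|\nabla m\|_p\le CA^5\sqrt p$ for $p\ge1$.*
2. *Let $F\in\{h,m\}$, $\beta\in[0,1]$ and $\mu\propto e^{-\beta F}\gamma$. Then, for every measurable $S$,*
$$Ee^{-\beta F}\le e^{2A^2},\quad KL(\mu,\gamma)\le4A^3,\quad\mu(S)\le e^{2A^2}\gamma(S)^{1/(3A)},\quad E_\mu F^2\le CA^6.$$

**Lemma 7.** *Splitting the divergence.*
$$\log Ee^{-h}=\log Ee^{-m}+\tfrac12Ev+O(1/A).$$

*Proof of both lemmas.* The difference $|\sqrt{v(y)}-\sqrt{v(y')}|$ is at most the standard deviation of
$$h(\sqrt{1-\tau}\,y+\sqrt\tau\,\xi)-h(\sqrt{1-\tau}\,y'+\sqrt\tau\,\xi).$$
By the Poincaré inequality, this is at most $A\sqrt\tau|y-y'|=A^{-3}|y-y'|$. Integration by parts gives $\nabla m(y)=\sqrt{(1-\tau)/\tau}\,E[\xi\,h(X)\mid Y=y]$, so $|\nabla m|\le\sqrt{v/\tau}$. Gaussian concentration for $\sqrt v$ completes part 1.

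For part 2, let $q=1+1/(2A)$. For $0\le t\le q$, the Hessian of $tF$ is at least $-(1-1/(2A))I$, so Lemma 4 gives $Ee^{-tF}\le e^{2A^2}$. By Jensen's inequality $d\mu/d\gamma\le e^{-\beta F}$, and therefore $E(d\mu/d\gamma)^q\le e^{2A^2}$. The KL bound follows because KL is at most the Rényi divergence of order $q$. The bound on $\mu(S)$ is Hölder's inequality. For the last bound, $d\mu/d\gamma\le1$ on $\{F\ge0\}$, while for $t>0$,
$$\mu(F<-t)\le E[e^{-F};F<-t]\le e^{2A^2-t/(2A)}.$$

For Lemma 7, define $\bar h$ by $e^{-\bar h(y)}=E[e^{-h(X)}\mid Y=y]$, and let $\nu\propto e^{-\bar h}\gamma$. Lemma 4, applied in the variable $\xi$, gives
$$\frac{v}{2(1+\tau A)}\le m-\bar h\le\frac v{2(1-\tau)}.$$
Since $Ee^{-\bar h}=Ee^{-h}$, Jensen's inequality under $\pi_1$ and under $\nu$ gives
$$E_{\pi_1}(m-\bar h)\le\log Ee^{-h}-\log Ee^{-m}\le E_\nu(m-\bar h).$$
Both $\mu=\pi_1$ and $\mu=\nu$ satisfy $KL(\mu,\gamma)\le4A^3$, the latter by part 2 for $h$ and data processing. By Talagrand's inequality and part 1,
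$$\big|\sqrt{E_\mu v}-\sqrt{Ev}\big|\le A^{-3}\sqrt{8A^3}.$$
Thus $E_\mu v=Ev+O(1/A)$, which proves the lemma. ∎

### B.2 Integrating the coarse variable

We use the lazy preconditioned Crank–Nicolson chain (Cotter et al., 2013), with angle $a=A^{-10}$. From $y$, it stays put with probability $\frac12$. Otherwise it proposes $y'=y\cos a+\xi\sin a$ and accepts with probability $\min(1,e^{\beta m(y)-\beta m(y')})$. It is reversible for $\pi_\beta$.

**Lemma 8.** *Mixing.*

*For every $\beta\in[0,1]$, the chain started from $\gamma$ is within $e^{-cA}$ of $\pi_\beta$ in total variation after $T=A^{25}$ steps.*

*Proof.* Write $\pi=\pi_\beta$. By (3) and Lemma 6, $\|m(Y')-m(Y)\|_p\le CA^{-5}p$, so
$$P(|m(Y')-m(Y)|>0.1)\le Ce^{-cA^5}.$$
Let $\mathcal B$ be the set of $y$ for which this event has conditional probability above $0.1$ given $Y=y$. Markov's inequality and Lemma 6 give $\pi(\mathcal B)\le e^{-cA^4}$.

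Let $P_y$ be the non-lazy kernel. Outside $\mathcal B$, a proposal is accepted with probability at least $0.8$. The proposal laws at two points within distance $a/10$ differ by at most $0.05$ in total variation. So if both points lie outside $\mathcal B$, their kernels differ by less than $\frac12$.

Given $S$ with $\pi(S)\le\frac12$, let
$$S_1=\{y\in S\setminus\mathcal B:P_y(S^c)<\tfrac14\},\qquad S_2=\{y\in S^c\setminus\mathcal B:P_y(S)<\tfrac14\},$$
and let $S_3$ be the rest of the space. Then $\mathrm{dist}(S_1,S_2)\ge a/10$. Since $\pi$ is $(1/A)$-strongly log-concave, it satisfies (Cousins and Vempala, 2014)
$$\pi(S_3)\ge cA^{-1/2}\,\mathrm{dist}(S_1,S_2)\,\pi(S_1)\pi(S_2).$$
Either $\pi(S_3)\ge\pi(S)/2$, or else $\pi(S_1)\ge\pi(S)/2$ and $\pi(S_2)\ge\frac14$. In both cases $\pi(S_3)\ge cA^{-21/2}\pi(S)$. By reversibility, the stationary flow out of $S$ for the lazy chain is at least
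$$\tfrac1{16}\big(\pi(S_3)-\pi(\mathcal B)\big)\ge\Phi\,(\pi(S)-s),\qquad\text{where }\Phi=cA^{-21/2},\quad s=e^{-A^3}.$$

Under such a flow bound, Lovász and Simonovits (1993, Corollary 1.5) show that the distance after $T$ steps is at most
$$H_s+\frac{H_s}s\Big(1-\frac{\Phi^2}2\Big)^T,\qquad H_s=\sup_{\pi(S)\le s}|\gamma(S)-\pi(S)|.$$
By (5), $\gamma(m>A^2)\le e^{1-A/2}$. Elsewhere, $d\gamma/d\pi\le e^{3A^2}$. Hence $H_s\le e^{-cA}$, and the second term is at most $e^{A^3-cA^4}$. ∎

**Lemma 9.** *The estimator.*

*Under (6), $\log Ee^{-(h-Eh)}$ can be estimated to within $C/A$, with probability $3/4$, from $A^C$ evaluations of $h$.*

*Proof.* We use Lemma 7 and the path sampling identity (Gelman and Meng, 1998)
$$\log Ee^{-m}=-\int_0^1E_{\pi_\beta}m\,d\beta.$$
Run $A^9$ independent chains for $T$ steps, each with its own uniform $\beta$, and average $-m$ over their endpoints. By Lemma 8, the endpoints can be coupled with exact draws except with probability $A^9e^{-cA}$. For exact draws, the average has the right mean, and its variance is $O(A^{-3})$ by Lemma 6.

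Now replace each use of $m(y)$ with a fresh average of $n=A^{100}$ values of $h(\sqrt{1-\tau}\,y+\sqrt\tau\,\xi)$. For each fixed pattern of moves and holds, the corresponding states and proposals are standard Gaussian. The probability that an exact chain meets a point with $v>T$ is therefore at most
$$(T+1)2^T\gamma(v>T)\le e^{-T},$$
by concentration of $\sqrt v$. Drive the exact and noisy chains with the same random numbers. While $v\le T$, they separate at a given step with probability at most $2\sqrt{T/n}$, since $t\mapsto\min(1,e^t)$ is $1$-Lipschitz. Over all $A^{34}$ steps, this sums to $O(A^{-3})$. The mean error in the endpoint values is at most $\sqrt{T/n}$.

Finally, add Monte Carlo estimates of $Eh$ and of $\frac12Ev=\frac14E(h(X)-h(X'))^2$, where $X$ and $X'$ are independent given $Y$. By (5), $A^C$ draws suffice for these. ∎

### B.3 Knowing when to stop

We return to the function $h$ of Theorem 1, and set $\Lambda(\beta)=\log Ee^{-\beta(h-Eh)}$. This function is convex, nondecreasing and continuous on $[0,1]$, with $\Lambda(0)=0$ and
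$$\Lambda(1)=KL(g,f),\qquad\Lambda'(1^-)=KL(g,f)+KL(f,g)\le k.$$

**Lemma 10.** *A stopping rule.*

*Let $0<\delta\le\frac12$ and $\Delta=\Lambda(1-\delta/2)-\Lambda(1-\delta)$. There is a universal $c_0>0$ such that, if $\delta+2\Delta\le c_0$, then $\Lambda(1)-\Lambda(1-\delta)\le2\delta+4\Delta$.*

*Proof.* Fix $\beta\in[\frac12,1)$. Let $X\sim\mu\propto e^{-\beta h}\gamma$, let $Y=X+\xi$, and let $D=KL(\mu,\gamma)\le\Lambda'(\beta)$.

Given $Y=y$, the law of $X$ is $N(y/2,I/2)$ tilted by $e^{-\beta h}$. Apply Lemma 5 to the semiconvex function $z\mapsto2h(y/2+z/\sqrt2)$, with parameter $\beta/2$. It bounds $\mathrm{var}(h(X)\mid Y=y)$ by $16$ times the KL divergence of this conditional law from $N(y/2,I/2)$. By the chain rule,
$$E\,\mathrm{var}(h(X)\mid Y)\le16D.$$

Let $G(y)=E[h(X)\mid Y=y]$, so that $\nabla G=\mathrm{cov}(X,h(X)\mid Y=y)$. The conditional law is $1$-strongly log-concave, so its covariance is at most $I$. Therefore $|\nabla G|^2\le\mathrm{var}(h(X)\mid Y=y)$.

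By Milman (2009), the Poincaré constant of a log-concave law is at most $C$ times the largest variance of a $1$-Lipschitz function. By Talagrand's inequality, that variance is at most $(1+\sqrt{2D})^2$ under $\mu$. Adding $\xi$ increases the Poincaré constant by at most $1$, so $\mathrm{var}\,G(Y)\le C(1+D)D$. Altogether,
$$\Lambda''(\beta)=\mathrm{var}_\mu h\le C_1(1+\Lambda'(\beta))^2$$
for a universal $C_1$. Hence $1/(1+\Lambda')$ decreases at rate at most $C_1$.

Take $c_0=1/(2C_1)$. By convexity, $\delta(1+\Lambda'(1-\delta))\le\delta+2\Delta\le c_0$. So $1+\Lambda'$ at most doubles on $[1-\delta,1)$, and integrating gives the claim. ∎

### B.4 Proof of Theorem 1

By Lemma 4, $\mathrm{var}\,h\le2Lk$. By (5), a constant number of draws estimates $\mathrm{var}\,h+L^2$ within a factor $2$ with probability $0.99$. This yields a number $V$ with $\mathrm{var}\,h\le V\le4(2Lk+L^2)$.

Let $\eta=c\varepsilon$, with $c$ small. For $j=1,2,\dots$, proceed as follows.

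1. Set $\delta=2^{-j}\eta$ and $A=\lceil C\max(V,L,1/\delta)\rceil$. Both $(1-\delta)h$ and $(1-\delta/2)h$ satisfy (6).
2. Estimate $\Lambda(1-\delta)$ and $\Lambda(1-\delta/2)$ to within $\eta$ by Lemma 9. Taking medians of $O(j)$ runs reduces the failure probability to $2^{-j}/100$.
3. If the two estimates differ by at most $3\eta$, stop and return the first.

Suppose that all estimates succeed. When the algorithm stops, $\Delta\le5\eta$, so Lemma 10 bounds the error by $\eta+2\delta+20\eta\le\varepsilon/2$. Since $\Delta\le\delta k/2$, it has stopped by the time $2^j\ge k$. Its cost is thus at most $(kL/\varepsilon)^C$. Subtracting a Monte Carlo estimate of $Eh$ gives $\log Z$. ∎

## C Computing the divergence under log-concavity alone

Set $K=6k$, $B=\lceil C_0k(k+\log d)/\varepsilon\rceil$ with $C_0$ a large constant, and $\lambda=\log B$. Until Section C.3 we assume $\lambda\le k$, and we estimate $Ee^{-\psi}$ for a function $\psi\ge0$ that is finite, semiconvex and integrable.

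A *state* $\sigma=(y,\tau)$ stands for the Gaussian $\gamma_\sigma=N(y,\tau I)$. The initial state is $(0,1)$, and all others have $\tau<1$, so $\psi$ is integrable under each $\gamma_\sigma$. A *step* from $(y,\tau)$ leads to
$$\big(y+\sqrt{\tau/K}\,\xi,\;(1-1/K)\tau\big).$$
Both of the following quantities are martingales under such steps:
$$Z_\beta(\sigma)=\int e^{-\beta\psi}d\gamma_\sigma,\qquad R(\sigma)=1+e^{K+1}\gamma_\sigma(\psi>6M).$$

### C.1 Choosing the temperatures

The next lemma is an analogue of the $\sqrt d$-step schedule of Lovász and Vempala (2006), with $k$ in place of $d$.

**Lemma 11.** *A short schedule.*

*There are numbers $0=\beta_0<\dots<\beta_n=1$, depending only on $k$, $M$ and $\lambda$, with $n\le C\sqrt{k/\lambda}\,\log(eM/k)$, such that $R(\sigma)\le e^KZ_{\beta_i}(\sigma)$ implies*
$$\frac{Z_{2\beta_i-\beta_{i-1}}(\sigma)\,Z_{\beta_{i-1}}(\sigma)}{Z_{\beta_i}(\sigma)^2}\le B^C.\tag{7}$$

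*Proof.* Let
$$\omega(\beta)=\frac1\beta\sqrt{\frac{\min(K,6M\beta)}{\lambda(1-\beta)}}.$$
Take $\beta_1=\lambda/(6M)$. While $\beta_{i-1}<1-\lambda/K$, set $\beta_i=\beta_{i-1}+1/(8\omega(\beta_{i-1}))$. Then finish with $\beta_n=1$.

An intermediate increment from $\beta$ is at most $\min(\beta,1-\beta)/8$, so $\omega$ varies by a bounded factor over twice its length. Therefore $n\le2+C\int_0^1\omega$, which gives the stated bound.

Write $\Lambda(\beta)=\log Z_\beta(\sigma)$. This function is convex and nonincreasing, with $\Lambda(0)=0$. The hypothesis gives $\Lambda(\beta_i)\ge-K$ and $\gamma_\sigma(\psi>6M)\le\frac12$. Hence
$$-\Lambda(\beta)\le\min(2K,\,6M\beta+1)\qquad\text{for }\beta\le2\beta_i.$$

For $i=1$, the ratio in (7) is at most $1/Z_{\beta_1}\le e^{\lambda+1}$. For $i=n$, Jensen's inequality bounds it by $Z_{\beta_{n-1}}/Z_1\le Z_1^{\beta_{n-1}-1}\le e^\lambda$.

For the other $i$, apply Lemma 5 to $z\mapsto\psi(y+\sqrt\tau z)$. The divergence appearing there is $\beta\Lambda'-\Lambda\le-\Lambda$. Thus $\Lambda''\le C\lambda\,\omega(\beta_{i-1})^2$ on $[\beta_{i-1},2\beta_i-\beta_{i-1}]$. The logarithm of the ratio is a second difference of $\Lambda$ on this interval, so it is at most $C\lambda$. ∎

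### C.2 A recursive estimator

From now on, $Z_i$ stands for $Z_{\beta_i}$. We define positive estimators $\hat Z_i(\sigma)$. They use the weights of Rosenbluth and Rosenbluth (1955), nested as in Naesseth et al. (2015), with the recursion running over temperatures.

Set $\hat Z_0=1$. For $i\ge1$, $\hat Z_i(\sigma)$ is the average of $B^{C_2}$ independent *rollouts*, for a constant $C_2$ fixed below. A rollout starts at $\sigma_0=\sigma$ and does the following for $t=1,\dots,B$.

1. Draw $N=B^7$ independent steps from $\sigma_{t-1}$.
2. Run $\hat Z_{i-1}$ independently at each of them. Let $\bar\zeta_t$ be the mean of the results.
3. Select one step $\sigma_t$ with probability proportional to its result, and call that result $\zeta_t$.

It then draws $X\sim\gamma_{\sigma_B}$ and returns
$$Y=e^{-\beta_i\psi(X)}\prod_{t=1}^B\bar\zeta_t/\zeta_t.$$
Computing $\hat Z_n$ takes at most $B^{Cn}$ evaluations. Call a state *$i$-good* if $R(\sigma)/Z_i(\sigma)\le e^KB^{-2i}$.

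**Lemma 12.** *Errors do not accumulate across temperatures.*

*For every state, $E\hat Z_i(\sigma)=Z_i(\sigma)$. If $\sigma$ is $i$-good, then*
$$P\big(\hat Z_i(\sigma)<(1-1/B)Z_i(\sigma)\big)\le B^{-3}.$$

*Proof.* We use induction on $i$, the case $i=0$ being trivial.

Let $Q$ be the law of a rollout, and let $Q_0$ be its law if the selections were uniform. Then $Y\,dQ=e^{-\beta_i\psi(X)}dQ_0$, and $X\sim\gamma_\sigma$ under $Q_0$. This proves unbiasedness.

Define the probability $dQ^*=Y\,dQ/Z_i(\sigma)$. Under $Q^*$, the selected path is a Markov chain whose transitions have density $Z_i(\sigma_t)/Z_i(\sigma_{t-1})$ with respect to an ordinary step. Given this path, the unselected candidates are ordinary steps, and all runs of $\hat Z_{i-1}$ are independent and have their ordinary laws.

Let $\sigma$ be $i$-good. We establish six properties. Each fails with $Q^*$-probability $O(B^{-2})$ on the event that the earlier ones hold.

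**(a)** *Every $\sigma_t$ is $(i-1)$-good and has $Z_i(\sigma_t)\ge e^{-K}$.* Under $Q^*$, the ratio $R(\sigma_t)/Z_i(\sigma_t)$ is a positive martingale. By the maximal inequality, it stays below $e^KB^{-2(i-1)}$ except with probability $B^{-2}$. It remains to note that $Z_{i-1}\ge Z_i$ and $R\ge1$.

**(b)** *For every $t$, $\zeta_t\ge(1-1/B)Z_{i-1}(\sigma_t)$.* This is the induction hypothesis and a union bound.

**(c)** *For every $t$, $Z_{i-1}(\sigma_t)\le B^6Z_{i-1}(\sigma_{t-1})$.* An ordinary step violates this with probability at most $B^{-6}$. Since $0\le e^{-\beta_i\psi}\le1$, Nelson's hypercontractivity gives, for an ordinary step,
$$\|Z_i(\sigma_t)\|_2\le\|e^{-\beta_i\psi}\|_{L^{1+1/K}(\gamma_{\sigma_{t-1}})}\le Z_i(\sigma_{t-1})^{K/(K+1)}\le e\,Z_i(\sigma_{t-1}).$$
The last inequality uses (a) at time $t-1$. By Cauchy–Schwarz, a step under $Q^*$ violates the bound with probability at most $eB^{-3}$.

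**(d)** *We have $\prod_t\bar\zeta_t/\zeta_t\le B^2Z_{i-1}(\sigma)/Z_{i-1}(\sigma_B)$.* Given the selected path and the $\zeta_t$, the factors are independent. By unbiasedness, (b) and (c), the mean of factor $t$ is at most
$$\frac1N+\frac{Z_{i-1}(\sigma_{t-1})}{\zeta_t}\le\Big(1+\frac3B\Big)\frac{Z_{i-1}(\sigma_{t-1})}{Z_{i-1}(\sigma_t)}.$$
The product telescopes, and Markov's inequality applies.

**(e)** *We have $Z_i(\sigma_B)/Z_{i-1}(\sigma_B)\le B^{C}Z_i(\sigma)/Z_{i-1}(\sigma)$.* By Cauchy–Schwarz, $Z_i^2/Z_{i-1}\le Z_{2\beta_i-\beta_{i-1}}$ at every state. So the left side has $Q^*$-mean at most $Z_{2\beta_i-\beta_{i-1}}(\sigma)/Z_i(\sigma)$. Apply (7) and Markov's inequality.

**(f)** *We have $e^{-\beta_i\psi(X)}\le2Z_i(\sigma_B)$.* Write $\sigma=(y,\tau)$ and $\varphi(z)=e^{-\beta_i\psi(y+\sqrt\tau z)}$. Under $Q_0$, let $z$ be the standardized value of $X$, and let $z'$ be an independent copy of $z$ given $\sigma_B$. These are standard Gaussians with correlation $1-(1-1/K)^B$.

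On the failure event, $\varphi(z)\le2(\varphi(z)-Z_i(\sigma_B))$. By Jensen's inequality and (3), its $Q^*$-probability is at most
$$2e^KE_{Q_0}|\varphi(z)-\varphi(z')|\le Ce^{K-B/(2K)}\|\nabla\varphi\|_1.$$
The function $\varphi\gamma$ is log-concave and at most $\gamma$. Its variation along any line is at most twice its maximum there, so $\int|\partial_j(\varphi\gamma)|\le1$ for each coordinate $j$. Since $\gamma\,\partial_j\varphi=\partial_j(\varphi\gamma)+z_j\varphi\gamma$, we get $\|\nabla\varphi\|_1\le2d$. By the choice of $B$, the probability is at most $B^{-2}$.

Together, (d), (e) and (f) give $Y\le B^{C_3}Z_i(\sigma)$ outside an event of $Q^*$-probability $O(B^{-2})\le1/(2B)$, with $C_3$ universal. In other words,
$$E_Q\big[Y;\,Y\le B^{C_3}Z_i(\sigma)\big]\ge\Big(1-\frac1{2B}\Big)Z_i(\sigma).$$
Take $C_2=2C_3+3$. Hoeffding's inequality for the truncated rollouts then bounds the failure probability by $e^{-B/2}\le B^{-3}$. ∎

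In particular, an $n$-good state satisfies
$$E|\hat Z_n-Z_n|=2E(Z_n-\hat Z_n)_+\le4Z_n/B.\tag{8}$$

### C.3 Proof of Theorem 2

If $\lambda>k$ or $2n\lambda>k$, the stated budget allows importance sampling with $10^4e^k/\varepsilon^2$ draws. Splitting the weight $f/g$ at $e^k$ and using (2) shows that its mean relative error is at most $3\varepsilon/100$, which suffices. We may therefore assume $2n\lambda\le k$.

For a level $b$, let $\psi=\max(h+b,0)$, which is semiconvex. Then
$$e^bEe^{-\psi}=E\min(e^{-h},e^b)\le Z.$$
Suppose that $b-\log Z\in[k,4k]$. By (2), the left side is at least $(1-\varepsilon/100)Z$, and $\gamma(\psi>6M)\le e^{-10k}$. The initial state then has
$$R/Z_n\le4e^{4k}\le e^KB^{-2n},$$
so it is $n$-good. By (8), $e^b\hat Z_n$ has relative error at most $\varepsilon$ with probability $0.99$.

It remains to find such a level. Draw $\xi$, and try $b_j=-h(\xi)+M+k-jk$ for $j=0,1,\dots,\lceil M/k\rceil+1$. Return $e^{b_j}\hat Z_n$ at the first level for which $\hat Z_n\ge e^{-3k}$.

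Except with probability $2e^{-k}$, we have $\log(f/g)(\xi)\in[-M,k]$. Then some level has $b_j-\log Z\in[k,2k]$, and an accurate estimate there triggers the stop. By Markov's inequality, the total probability of stopping at a level above $\log Z+4k$ is at most $2e^{-k}$. At most four levels lie in $\log Z+[k,4k]$, so the output is accurate with probability at least $0.96-4e^{-k}\ge0.9$.

The cost is at most $1+(M/k+3)B^{Cn}$. Since $\lambda\le C\log(k\log(2d)/\varepsilon)$, this is within the stated bound. ∎

## D Lower-bounding the cost

### D.1 Two random targets

Let $\kappa\ge16$ be a constant, fixed in Section D.3. For an integer $J$, set $D=(J+1)\kappa$ and $w=100JD$. Take the largest $J$ such that $22wD\le k$, so that $J\asymp k^{1/3}$. Set
$$T=\lfloor(4/3)^J/100\rfloor,\qquad\ell_j=d^{1/3}T^{6j}.$$
The assumption on $d$ ensures that $\ell_J\le d^{2/5}$.

Let $u_1,\dots,u_J$ be independent smooth centered Gaussian fields on $\mathbb R^d$, with covariances $\exp(-|x-y|^2/2\ell_j^2)$. Let $\chi(x)\in[0,1]$ be a fixed smooth function of $|x|/\sqrt d$, equal to $1$ on $[\frac12,2]$ and to $0$ outside $[\frac14,3]$. For $b\in\{1,10\}$, define
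$$h_b(x)=w\max\Big\{-bD,\ \max_{j\le J}\big(\chi(x)u_j(x)-j\kappa\big)\Big\},\qquad f_b=e^{-h_b}\gamma/Z_b.$$
The staggered maximum is due to Nemirovski (1994). We replace his linear forms with random fields at widely separated scales.

**Lemma 13.** *Properties of the targets.*

*With probability tending to $1$ as $k\to\infty$, both $f_b$ have the first two properties of Theorem 3, and*
$$KL(g,f_1)\le\tfrac54wD,\qquad KL(g,f_{10})\ge8wD,\qquad Z_{10}\ge e^{7wD}Z_1.$$

*Proof.* For $p\le2$, consider the $p$-th derivative of $u_j$ at $x$ in a unit direction $e$. It has standard deviation at most $C\ell_j^{-p}$, and is $C\ell_j^{-p}$-Lipschitz in $L^2$ as a function of $(x/\ell_j,e)$. By Dudley's bound, its expected supremum over $|x|\le3\sqrt d$ and $e$ is at most $C\ell_j^{-p}\sqrt{d\log d}$. Hence
$$E\sup_x\|\nabla^2(\chi u_j)\|\le Cd^{-1/6}\sqrt{\log d}=o\big(1/(wJ)\big).$$
With probability tending to $1$, the function $h_b+|x|^2/4$ is thus a maximum of convex functions. Also, $h_b$ is constant near $0$. So $f_b$ is $\frac12$-strongly log-concave with Laplace approximation $\gamma$.

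Next, $|h_b|/w\le\kappa+|u_1|+\sum_j(u_j-j\kappa)_+$, which has a bounded second moment at each $x$. By Markov's inequality, $\|h_b\|_2\le wD/4$ with probability tending to $1$. Then $-wD/4\le\log Z_b\le bwD$, so both $KL(g,f_b)$ and $\sup\log(f_b/g)$ are at most $(b+\frac14)wD\le k/2$. This gives the bounds on the divergences and the variance, and the first half of (2).

If $\log(g/f_b)>k^2$ at $x$, then $\max_ju_j(x)>k/2$. The expected Gaussian measure of such points is at most $Je^{-k^2/8}$. Markov's inequality gives the second half of (2).

Finally, let $S$ be the set where $\chi=1$ and all $u_j\le-10D$. Its expected Gaussian measure is at least $\frac12e^{-100JD^2}=\frac12e^{-wD}$. By Gebelein's inequality, the covariance of $1_S(x)$ and $1_S(y)$ is at most $\exp(-|x-y|^2/2\ell_J^2)$. Thus
$$\mathrm{var}\,\gamma(S)\le(1+2/\ell_J^2)^{-d/2}\le e^{-d^{1/5}/2}.$$
By Chebyshev's inequality, $\gamma(S)\ge\frac14e^{-wD}$ with probability tending to $1$. Since $h_{10}=-10wD$ on $S$, we get $\log Z_{10}\ge9wD-\log4$, and the remaining claims follow. ∎

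### D.2 What evaluations reveal about a Gaussian field

We need a quantitative form of the fact that distant measurements are almost independent. Zhou and Suzuki (2026) use a decoupling of this general kind in lower bounds for sampling.

Let $u$ be one of the fields, with scale $\ell$. Write $u(x)=G(\Phi(x))$, where $G$ is an isonormal Gaussian process on a Hilbert space and $\langle\Phi(x),\Phi(y)\rangle$ is the covariance of $u$. For a finite set $S$, let $\|u\|_S$ be the norm of the linear form $G$ on the span of $\Phi(S)$. It is determined by the values of $u$ on $S$, and it increases with $S$.

**Lemma 14.** *Nearby and distant points.*

1. *Choose $x_1,\dots,x_T$ in turn, each as a function of the earlier values of $u$. With probability at least $1-e^{-T/2}$, we have $\|u\|_{\{x_1,\dots,x_T\}}\le2\sqrt T$. In that case, $|u(x_s)-u(x_t)|\le2\sqrt T\,|x_s-x_t|/\ell$ for all $s,t$.*
2. *Let $S$ and $S'\cup\{x\}$ be fixed sets of at most $T$ points, at distance at least $T^4\ell$ from each other. Condition on values of $u$ on $S$ with $\|u\|_S\le2\sqrt T$, and on $|u(y)|\le a_y$ for all $y\in S'$, where $a_y\ge1$. For $a\ge1$, the conditional probability that $|u(x)|>a$ is at most $18e^{-a^2/8}$.*

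*Proof.* For part 1, Gram–Schmidt shows that the squared norm is dominated by a $\chi^2_T$ variable. It remains to note that $\|\Phi(x)-\Phi(y)\|\le|x-y|/\ell$.

For part 2, we first show that, for $y\in S'\cup\{x\}$, the projection of $\Phi(y)$ on the span of $\Phi(S)$ has norm at most $2T^{-3}$. We may take $y=0$, $\ell=1$ and
$$\Phi(z)=e^{-|z|^2/2}\bigoplus_{p\ge0}z^{\otimes p}/\sqrt{p!}.$$
Expanding the product gives a vector $r$ such that
$$e^{-|z|^2/2}\prod_{s\in S}\Big(1-\frac{z\cdot s}{|s|^2}\Big)=\langle\Phi(0)+r,\Phi(z)\rangle,\qquad\|r\|\le\sum_{p\ge1}\sqrt{p!}\binom Tp T^{-4p}\le2T^{-3}.$$
The left side vanishes on $S$, so $\Phi(0)+r$ is orthogonal to $\Phi(S)$. This proves the projection bound.

Given the values on $S$, the field on $S'\cup\{x\}$ is therefore a centered Gaussian vector $U$, with variances at most $1$, plus a mean bounded by $4T^{-5/2}\le1/T$. Let $p(t)=P(|U_y|\le ta_y\text{ for all }y\in S')$. Šidák (1967) shows that this event is positively correlated with $\{|U_x|\le a/2\}$. The conditional probability is thus at most
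$$P(|U_x|>a/2)\,\frac{p(1+1/T)}{p(1-1/T)}\le2e^{-a^2/8}\Big(\frac{T+1}{T-1}\Big)^T\le18e^{-a^2/8}.$$
Here we used that dilating a set by $t\ge1$ multiplies its Gaussian measure, in dimension at most $T$, by at most $t^T$. ∎

### D.3 Counting deep queries

Say that $x$ has *depth at least $j$* if $u_1(x),\dots,u_j(x)<-\kappa/2$. The functions $h_1$ and $h_{10}$ differ only at points of depth $J$.

Run a deterministic algorithm on $h_1$, with distinct queries $x_1,\dots,x_T$. For $j\ge1$, the *$j$-cluster* of $x_t$ is its connected component in $\{x_1,\dots,x_t\}$, where two points are joined if they are within distance $T^4\ell_j$. Its $0$-cluster is $\{x_t\}$. Call $x_t$ a *$j$-pioneer* if it is the only point of depth at least $j$ in its $j$-cluster. Let $N_j$ count the $j$-pioneers, so that $N_0=T$.

Two facts follow from the definitions. The $j$-cluster of a query of depth at least $j$ contains a $j$-pioneer, namely its earliest point of that depth. The $j$-clusters of distinct $j$-pioneers are disjoint.

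**Lemma 15.** *Deep queries are rare.*

*If $\kappa$ and then $k$ are large enough, then $EN_j\le(3/4)^jT$ for all $j\le J$.*

*Proof.* Fix $j\ge1$ and condition on all fields other than $u_j$. We consider an auxiliary run in which $u_j$ is revealed gradually. To *expose* a point is to reveal the value of $u_j$ there. Query $x_t$ is handled as follows.

- If its $j$-cluster contains an exposed point, expose the whole cluster.
- Otherwise, take the largest $i<j$ for which $x_t$ is an $i$-pioneer, and test whether $|u_j(x_t)|>(j-i)\kappa/8$. If so, call $x_t$ *lucky*. Expose its $j$-cluster if $x_t$ is lucky or has depth at least $j-1$.

If $x_t$ is now exposed, answer $h_1(x_t)$. If not, answer with the $j$-th term omitted from the maximum.

Let $\mathcal E$ be the event of Lemma 14(1) for $u_j$ in this run. On $\mathcal E$, the field $u_j$ varies by at most $1$ on each $i$-cluster with $i<j$, since such a cluster has diameter at most $\ell_j/T$.

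*The auxiliary run agrees with the true run on $\mathcal E$.* An unexposed query $x_t$ has depth exactly $i$ for some $i\le j-2$. Its $i$-cluster contains an unexposed $i$-pioneer, which was tested and was not lucky. Hence
$$u_j(x_t)-u_{i+1}(x_t)\le\frac{(j-i)\kappa}8+1+\frac\kappa2\le(j-i-1)\kappa.$$
Since $0\le\chi\le1$, term $i+1$ of the maximum dominates term $j$, and the answer is correct.

*Lucky queries are rare.* Whenever a test is made, $x_t$ and all unexposed points are farther than $T^4\ell_j$ from all exposed points. Each query is a function of what has been revealed. So conditioning on the past amounts to conditioning on the exposed values and on the negative tests at the unexposed points.

Lemma 14(2) therefore applies as long as the norm on the exposed set is at most $2\sqrt T$, which holds throughout on $\mathcal E$. A test with index $i$ is then lucky with probability at most
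$$18e^{-(j-i)^2\kappa^2/512}\le100^{-(j-i)},$$
where the last inequality fixes $\kappa$.

*On $\mathcal E$, the cluster of each $j$-pioneer contains a lucky point or two $(j-1)$-pioneers.* Let $x_t$ be a $j$-pioneer. Its $j$-cluster is exposed by time $t$. Let $x_s$ be the query that caused the first exposure in this cluster. It belongs to the cluster and was tested.

If $x_s$ is not lucky, it has depth at least $j-1$. It is then a $(j-1)$-pioneer, since any earlier point of that depth in its cluster would have been exposed. Therefore $|u_j(x_s)|\le\kappa/8$. On the other hand, the $(j-1)$-cluster of $x_t$ contains a $(j-1)$-pioneer at which $u_j<-\kappa/2+1<-\kappa/8$. This pioneer differs from $x_s$.

These clusters are disjoint, so on $\mathcal E$, $N_j$ is at most $N_{j-1}/2$ plus the number of lucky points. Taking expectations, we obtain for the true run
$$EN_j\le\tfrac12EN_{j-1}+\sum_{i<j}100^{-(j-i)}EN_i+2Te^{-T/2}.$$
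By induction, the first two terms sum to at most $0.7\,(3/4)^jT$. The last is at most $0.3\,(3/4)^JT$ when $J$ is large. ∎

### D.4 Proof of Theorem 3

Take as the family all realizations of $f_1$ and $f_{10}$ for which the conclusions of Lemma 13 hold. Suppose that an algorithm succeeds with probability $0.9$ on each of them, using at most $T$ evaluations.

Run it on $h_1$ and on $h_{10}$ with the same internal randomness. A query of depth $J$ implies $N_J\ge1$. So by Lemma 15, the two runs give the same output except with probability at most $(3/4)^JT\le0.01$.

For large $k$, with probability at least $0.7$, the conclusions of Lemma 13 hold and both runs succeed. But the two values of $KL(g,f)$ differ by a factor greater than $4$, and so do the two values of $Z$. No single output is within a factor $2$ of both.

This contradiction shows that more than $T\ge\exp(ck^{1/3})$ evaluations are needed. ∎
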